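# Exchangeability and Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Hypothesis Transfer Learning (HTL) algorithm that corrects a fixed source hypothesis by Regularized Least Squares. Kuzborskij & Orabona (2013) bounded the mean squared difference between its Leave-One-Out risk and its expected risk in terms of the risk of the source hypothesis on the target domain. We give a short, self-contained proof of their theorem, with and without truncation. The proof trains one auxiliary hypothesis on the sample together with two test points. Its losses are exchangeable, and subtracting two optimality conditions shows that they are close to all the losses of interest. The argument needs no general stability theorem and no closed-form solution, and it gives explicit bounds that are somewhat sharper than the original ones.

## 1. Introduction

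A learner with few labeled examples often has at its disposal a predictor built for a related task. In Hypothesis Transfer Learning (HTL) this *source hypothesis* is all that remains of the earlier task. A common way to use it is to fit its residuals on the target sample by Regularized Least Squares (RLS), and to assess the result by the Leave-One-Out (LOO) risk (Orabona et al., 2009; Tommasi et al., 2010).

The main theorem of Kuzborskij & Orabona (2013, Theorem 2) supports this practice: the better the source hypothesis is on the target domain, the smaller is their bound on the error of the LOO risk. Their argument has the two stages usual in stability theory. A general inequality, adapted from Bousquet & Elisseeff (2002), reduces the problem to hypothesis stability. The stability and the loss are then bounded through four lemmas, which include a block matrix inversion and a case analysis of the truncation.

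In this paper we replace both stages by one comparison. The squared error of the LOO risk can be expressed through two independent test points, and we *add both of them to the training set*. The hypothesis trained on these $m+2$ points makes no distinction between training and test data, so for it the required second moment is a one-line computation. Moreover, the cost of passing to this hypothesis depends only on its training residuals, whose sum of squares is at most that of the source hypothesis.

Section 2 fixes the notation, Section 3 discusses earlier work, and Section 4 describes the algorithm. The result is stated in Section 5, compared with the original theorem in Section 5.1, and proved in Section 5.2. Section 6 concludes.

## 2. Definitions and Problem Setting

Bold letters stand for column vectors and matrices. The training set $S$ consists of $m$ examples $z_i=(\boldsymbol x_i,y_i)$ drawn independently from a target distribution $\mu$ on $\{\boldsymbol x\in\mathbb R^d:\|\boldsymbol x\|\le1\}\times[-B,B]$. Deleting $z_i$ from $S$ gives $S^{\setminus i}$. If an algorithm returns $f_S$ on input $S$, its *expected risk* and *LOO risk* are

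$$
R_\mu(f_S):=\mathbb E_{(\boldsymbol x,y)\sim\mu}\big[(f_S(\boldsymbol x)-y)^2\big],
\qquad
\hat R^{\,\mathrm{loo}}(f_S):=\frac1m\sum_{i=1}^m\big(f_{S^{\setminus i}}(\boldsymbol x_i)-y_i\big)^2 .
$$

Random variables are *exchangeable* if permuting them does not change their joint distribution.

### 2.1. Hypothesis Transfer Learning Problem

Besides $S$, the learner receives a bounded measurable function $f'$, the source hypothesis. It is fixed independently of $S$ and is otherwise arbitrary. It enters the bounds through

$$
\rho:=R_\mu(f'),\qquad D:=B+\|f'\|_\infty .
$$

The quantity to be bounded is

$$
\mathcal E:=\mathbb E_S\Big[\big(R_\mu(f_S)-\hat R^{\,\mathrm{loo}}(f_S)\big)^2\Big].
$$

## 3. Related Work

Second-moment bounds for the LOO risk go back to Rogers & Wagner (1978) and Devroye & Wagner (1979), and were given for general bounded losses by Bousquet & Elisseeff (2002). A recent elementary treatment is Lei (2025, Theorem 2.5). These proofs expand the square and match the resulting terms by relabeling examples. The stability of the algorithm remains to be bounded separately. We take from this line of work the use of two independent test points.

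For HTL, Kuzborskij & Orabona (2013) bound the stability in their Theorem 3. One step of that proof needs repair. Their Lemma 2 compares two losses at the deleted training point, but it is applied at an independent test point, where the comparison can fail. We recall that the authors circulated a correction, which we have not been able to consult. The survey of Wang (2018, Theorem 6) quotes the result in a modified form. Our theorem implies both that form and the published one.

Among later works, Aghbalou & Staerman (2023) avoid closed-form solutions and treat several classification losses. For the square loss, without truncation, they obtain hypothesis stability of order $\rho/(m\lambda^2)$, where $\lambda\le1$ is the regularization parameter. Celisse & Guedj (2016) bound the higher moments of the LOO error of ridge regression through a generalized Efron–Stein inequality, at the price of higher powers of $1/\lambda$. Kuzborskij & Orabona (2017) give high-probability HTL bounds in terms of the empirical risk.

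Two more of our ingredients are known. Bounding the displacement of a regularized solution by the training residual of the deleted point is the basis of the LOO analysis of Zhang (2003), and inequality (7) below is this estimate for several deleted points. Training on a test point to gain exchangeability is standard in conformal prediction (Vovk et al., 2005; Barber et al., 2021), and Mourtada & Rosasco (2022) use exchangeability to bound the excess risk of ridge regression.

Our contribution is to compare all the losses in $\mathcal E$ with those of a single hypothesis trained on $m+2$ points. This removes the need both for a general stability inequality and for a separate bound on out-of-sample residuals. We claim no priority for the sharper rates that result.

## 4. Hypothesis Transfer Learning through Regularized Least Squares

For $C\in[0,\infty]$, let $T_C(t):=\min(\max(t,-C),C)$. We use three properties of this truncation: it is $1$-Lipschitz, it fixes $[-C,C]$, and $|T_C(t)|=\min\{C,|t|\}$.

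**Algorithm 1** (Kuzborskij & Orabona, 2013, Algorithm 2)**.** *Given $S$, $f'$, $\lambda>0$ and $C$, return $f_S(\boldsymbol x)=T_C(\boldsymbol x^\top\hat{\boldsymbol w}_S)+f'(\boldsymbol x)$, where*

$$
\hat{\boldsymbol w}_S:=\operatorname*{argmin}_{\boldsymbol u}\ \frac1m\sum_{i=1}^m\big(y_i-f'(\boldsymbol x_i)-\boldsymbol x_i^\top\boldsymbol u\big)^2+\lambda\|\boldsymbol u\|^2 .
$$

As in the original paper (see the proof of its Lemma 2), $f_{S^{\setminus i}}$ is obtained by deleting the $i$-th summand and keeping the factor $1/m$. The factor $1/(m-1)$ only changes a constant, as we show in Remark 1.

## 5. Analysis by Exchangeability

One statement covers the truncated and the untruncated algorithm.

**Theorem 1.** *Let $\lambda\ge1/m$ and $D\le C\le\infty$. Then Algorithm 1 satisfies*

$$
\mathcal E\le M\rho\left(\frac1m+\frac{60}{m\lambda}\right),
\qquad\text{where}\quad
M:=\Big(D+\min\big\{C,\;D\sqrt{3/\lambda}\big\}\Big)^2 .
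$$

We first derive the original theorem from this bound, and then prove it.

### 5.1. Implications

For $\lambda\ge 1/m$, Theorem 2 of Kuzborskij & Orabona (2013) asserts that

$$
\mathcal E=\mathcal O\!\left(C^2\,\frac{T_{C^2}(\rho/\lambda)+\rho}{m\lambda}\right)\ \text{ if } C\ge D,
\qquad
\mathcal E=\mathcal O\!\left(\frac{D^2\rho}{m\lambda^3}\right)\ \text{ if } C=\infty .
\tag{1}
$$

For $\lambda\le1$ we have $M\le4C^2$ and $M\le(1+\sqrt3)^2D^2/\lambda\le8D^2/\lambda$, so Theorem 1 gives

$$
\mathcal E\le\frac{244\,C^2\rho}{m\lambda}\ \text{ if } D\le C<\infty,
\qquad
\mathcal E\le\frac{488\,D^2\rho}{m\lambda^2}\ \text{ if } C=\infty .
\tag{2}
$$

Both parts of (1) follow. In the first the term $T_{C^2}(\rho/\lambda)$ turns out to be unnecessary, and in the second we gain a factor $\lambda$. The form quoted by Wang (2018) replaces the first bound in (1) by $C^2\sqrt{\rho\,T_{C^2}(\rho/\lambda)+\rho^2}\,/(m\lambda^{3/2})$, and it also follows from (2).

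The same deduction works, with other constants, when $\lambda$ is bounded by any fixed number. This is how the $\mathcal O(\cdot)$ in (1) must be read, since (1) cannot hold uniformly as $\lambda\to\infty$. Indeed, let $\boldsymbol x=\boldsymbol 0$, $f'\equiv0$, and let $y$ be uniform on $\{0,B\}$. All predictions are then zero, so $\mathcal E=B^4/(4m)$ for every $\lambda$, while both expressions in (1) tend to zero as $\lambda$ grows. Theorem 1 holds for all $\lambda\ge1/m$, and the example shows that its term $M\rho/m$ is needed.

### 5.2. Proof of Theorem 1

Draw two more independent examples $z_{m+1},z_{m+2}$ from $\mu$. Put $\kappa:=m\lambda\ge1$ and $r_i:=y_i-f'(\boldsymbol x_i)$, so that $|r_i|\le D\le C$ and $\mathbb E\,r_i^2=\rho$. For a set $J\subseteq\{1,\dots,m+2\}$ of deleted indices, define

$$
\boldsymbol w_J:=\operatorname*{argmin}_{\boldsymbol u}\ \sum_{j\notin J}(r_j-\boldsymbol x_j^\top\boldsymbol u)^2+\kappa\|\boldsymbol u\|^2,
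\qquad
L_i^J:=\big(r_i-T_C(\boldsymbol x_i^\top\boldsymbol w_J)\big)^2 .
\tag{3}
$$

We omit $J$ when it is empty. Thus $\boldsymbol w$ is trained on all $m+2$ examples. Since it is a symmetric function of them, its losses $L_1,\dots,L_{m+2}$ are exchangeable, and so are its residuals $e_i:=r_i-\boldsymbol x_i^\top\boldsymbol w$.

Comparing the minimum in (3) with the value at $\boldsymbol u=\boldsymbol 0$ gives $\kappa\|\boldsymbol w_J\|^2\le(m+2)D^2\le3mD^2$. Hence $|\boldsymbol x_i^\top\boldsymbol w_J|\le D\sqrt{3/\lambda}$, and

$$
0\le L_i^J\le M .
\tag{4}
$$

For $J=\emptyset$ the same comparison gives $\sum_i e_i^2\le\sum_i r_i^2$. Also $L_i\le e_i^2$, because $T_C$ is $1$-Lipschitz and fixes $r_i$. By exchangeability,

$$
\mathbb E\,L_i\le\mathbb E\,e_i^2\le\rho .
\tag{5}
$$

We need one lemma, which says that deleting a few examples changes each loss only slightly.

**Lemma 1.** *If $|J|\le3$, then $\mathbb E\,|L_i^J-L_i|\le15\rho/\kappa$ for every $i\in\{1,\dots,m+2\}$.*

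*Proof.* The optimality conditions for (3) are $\kappa\boldsymbol w=\sum_j e_j\boldsymbol x_j$ and $\kappa\boldsymbol w_J=\sum_{j\notin J}(r_j-\boldsymbol x_j^\top\boldsymbol w_J)\boldsymbol x_j$. Their difference is

$$
\Big(\kappa\boldsymbol I+\sum_{j\notin J}\boldsymbol x_j\boldsymbol x_j^\top\Big)(\boldsymbol w-\boldsymbol w_J)=\sum_{j\in J}e_j\boldsymbol x_j .
\tag{6}
$$

The matrix on the left is symmetric with eigenvalues at least $\kappa$, so

$$
\delta:=\|\boldsymbol w-\boldsymbol w_J\|\le\frac1\kappa\sum_{j\in J}|e_j| ,
\tag{7}
$$

and (5) gives $\mathbb E\,\delta^2\le9\rho/\kappa^2$. The truncated predictions of $\boldsymbol w$ and $\boldsymbol w_J$ at $\boldsymbol x_i$ differ by at most $\delta$. Therefore, by the Cauchy–Schwarz inequality, (5), and $\kappa\ge1$,

$$
\mathbb E\,|L_i^J-L_i|\le\mathbb E\big[2\delta\sqrt{L_i}+\delta^2\big]\le\frac{6\rho}{\kappa}+\frac{9\rho}{\kappa^2}\le\frac{15\rho}{\kappa}. \qquad\square
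$$

*Proof of Theorem 1.* Let $G:=\{m+1,m+2\}$, so that $\boldsymbol w_G=\hat{\boldsymbol w}_S$ and $\boldsymbol w_{G\cup\{i\}}=\hat{\boldsymbol w}_{S^{\setminus i}}$. For $k=1,2$ set

$$
U_k:=L_{m+k}^{G}-\frac1m\sum_{i=1}^mL_i^{G\cup\{i\}},
\qquad
V_k:=L_{m+k}-\frac1m\sum_{i=1}^mL_i .
$$

Given $S$, the variables $U_1$ and $U_2$ are independent, each with mean $R_\mu(f_S)-\hat R^{\,\mathrm{loo}}(f_S)$. Hence $\mathcal E=\mathbb E[U_1U_2]$.

We have $|U_k|,|V_k|\le M$ by (4), and $\mathbb E\,|U_k-V_k|\le30\rho/\kappa$ by Lemma 1. It follows that

$$
\mathcal E=\mathbb E[V_1V_2]+\mathbb E[(U_1-V_1)U_2]+\mathbb E[V_1(U_2-V_2)]\le\mathbb E[V_1V_2]+\frac{60M\rho}{\kappa}.
$$

By exchangeability, $\mathbb E[L_iL_j]$ takes one value $a$ when $i=j$ and one value $b\ge0$ when $i\ne j$. Moreover $a\le M\rho$ by (4) and (5). Thus

$$
\mathbb E[V_1V_2]=b-2b+\frac{a+(m-1)b}{m}=\frac{a-b}{m}\le\frac{M\rho}{m}. \qquad\square
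$$

**Remark 1.** Suppose that $m\ge2$ and that the LOO hypotheses are trained with the factor $1/(m-1)$. For $J=G\cup\{i\}$ the penalty in (3) becomes $\kappa'=\kappa-\lambda\ge\kappa/2$. Bound (4) still holds, since $\kappa'\|\boldsymbol w_J\|^2\le(m-1)D^2$. Identity (6) holds with $\kappa'$ on the left and the extra term $-\lambda\boldsymbol w=-\frac1m\sum_je_j\boldsymbol x_j$ on the right. By (5), this term has root mean square norm at most $2\sqrt\rho$, so $\mathbb E\,\delta^2\le100\rho/\kappa^2$. For these sets $J$, Lemma 1 then holds with $120$ in place of $15$, and Theorem 1 holds with $2(15+120)=270$ in place of $60$.

**Remark 2.** Hypothesis stability was not needed above, but it follows from two applications of Lemma 1:

$$
\mathbb E\,\big|L_{m+1}^{G}-L_{m+1}^{G\cup\{i\}}\big|\le\frac{30\rho}{m\lambda}.
$$

For $\lambda\ge1/m$ and $C\ge D$, this recovers Theorem 3 of Kuzborskij & Orabona (2013) up to a constant factor.

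## 6. Conclusions and Future Work

We have proved the LOO guarantee of Kuzborskij & Orabona (2013) by comparing the algorithm with one hypothesis trained on two additional points. Three properties of RLS were used: it is symmetric in the examples, its objective value is no larger than that of $\boldsymbol 0$, and it satisfies a linear optimality condition. The dimension plays no role, so the proof applies equally to kernels with $K(\boldsymbol x,\boldsymbol x)\le1$.

The example in Section 5.1 shows that the order $1/m$ is correct for fixed $\lambda$. We have not determined whether the powers of $\lambda$ in (2) are optimal. It would also be interesting to see whether adding more test points gives equally short proofs for higher moments.
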